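# Pricing American Options with Several Clocks: Supermartingales Versus Martingales

Claude

*Autonomous unpublished manuscript*

Haugh and Kogan (2004) represent the price of an American option as a minimum over supermartingales, and then note that martingales alone do just as well. We ask how much the restriction to martingales costs when the holder also chooses the order in which information is acquired. The supermartingale dual remains exact in this setting. For nonnegative payoffs and $n$ independent signals that may be inspected in any order, the worst-case ratio of the best martingale bound to the true price is exactly $\frac1{n+1}\binom{n+1}{\lfloor (n+1)/2\rfloor}$. For $d\ge2$ independent assets, each of which may be advanced up to $T$ steps on its own clock, the worst-case ratio is $(T+1)^{d-2}d^{-3/2}$ up to absolute constants. With three Brownian assets and a long enough horizon, there is a digital option whose price is at most $\varepsilon$ while every martingale bound is at least $1-\varepsilon$. If signals may be arbitrarily dependent, the worst-case ratio is the largest number of mutually incomparable exercise dates.

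## 1. Introduction

Duality is the standard source of upper bounds on American option prices, and it was introduced in two forms. Rogers (2002) minimizes over martingales, while Haugh and Kogan (2004) minimize over supermartingales. Haugh and Kogan first construct a supermartingale from an approximate price. Following an observation of Andersen and Broadie (2004), they then replace it by its martingale part, which can only tighten the bound. The larger class thus appears to serve no purpose.

This argument requires the exercise dates to be totally ordered. In many problems with an American feature they are not. A firm with several projects decides which one to advance as well as when to stop, and an experimenter decides which population to sample. Each source of information then runs on its own clock. The dual of Haugh and Kogan is still exact, but a supermartingale need no longer have a martingale part. We ask how far the best martingale bound can then be from the price.

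That bound has two interpretations. It is the cost of the cheapest static hedge, a single claim that the issuer buys at the outset and sells upon exercise. It is also the best bound obtainable from a penalty that has mean zero under every strategy and does not depend on the route by which the exercise date was reached. Penalties that do depend on the route always achieve equality (Brown et al. 2010). Min et al. (2021) study penalties of varying complexity for bandit problems.

Our main contribution is the worst-case ratio of the best martingale bound to the price, for nonnegative payoffs and independent signals. We find it exactly when $n$ signals may be inspected in any order. For $d$ clocks of length $T$ we find it up to absolute constants, uniformly in $d$ and $T$. We also show that with three clocks the bound can be almost uninformative for a payoff in $\{0,1\}$. When the signals may be arbitrarily dependent, we determine the ratio for every set of exercise dates that includes maturity.

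Optimal stopping over partially ordered sets was developed by Krengel and Sucheston (1981) and Mandelbaum and Vanderbei (1981). On a finite probability space, linear programming duality identifies the best martingale bound with the optimum over randomized stopping points. Dalang et al. (1988) show that, with two parameters and a conditional independence hypothesis, these are mixtures of ordinary stopping points (see also Nualart 1992). The absence of a gap for two clocks can be deduced from this literature, and we do not claim it as new. It is also known in other fields that such randomized rules need not be implementable sequentially (Robins and Gill 1997, Short and Barrett 2010). Jain and Klauck (2010) use the same relaxation to bound query complexity.

The closest quantitative work is geometric. Tomon (2022) constructs families of boxes in $\mathbb R^d$ that overlap little but contain few disjoint members. If his boxes are read as events in a product filtration, they give a ratio of order $T^{d-2}$ for fixed $d$ and large $T$, with a constant depending on $d$. We use an algebraic construction instead, which attains the exact constant for free inspection. For $d$ clocks we match it with an upper bound that improves by a factor of order $d^{3/2}$ on what follows from the two-clock theory.

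Several of our tools are borrowed. The martingales are assembled by the gluing of consistent marginals familiar from Vorob'ev (1962). Averaging over the intervals of a random ordering is the method of Katona (1972). The digital option uses random selection in the manner of Tomon.

Section 2 sets out the model, and §3 contains the duality relation and the worst-case ratios. Section 4 constructs bounds from an approximate price. Two examples are given in §5, and §6 concludes.

## 2. Problem Formulation

**Information Set.** There are $n$ signals $Y_i$, indexed by $N=\{1,\dots,n\}$, and all random variables are functions of them. For $S\subseteq N$, let $\mathcal F_S=\sigma(Y_i:i\in S)$, and let $\mathrm E_S$ denote conditional expectation given $\mathcal F_S$ under the valuation measure. We abbreviate $S\cup\{i\}$ and $S\setminus\{i\}$ to $S+i$ and $S-i$. Except in §3.5 the signals are independent, so that

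$$\mathrm E_R\mathrm E_S=\mathrm E_{R\cap S}.\tag{1}$$

**Exercise Dates.** A date is a set of inspected signals. The *schedule* $\mathcal T$ is the family of dates at which exercise is allowed. It always contains the maturity date $N$.

The main example is the schedule $\mathcal G_{d,T}$ of $d$ clocks with $T$ steps each. Its signals are indexed by pairs $(i,s)$ with $1\le i\le d$ and $1\le s\le T$. Its dates are the sets $\{(i,s):s\le t_i\}$, which we identify with the vectors $\mathbf t\in\{0,\dots,T\}^d$. We write $|\mathbf t|=\sum_i t_i$. The usual American option has $d=1$.

**Option Payoff.** Exercise at $S\in\mathcal T$ yields a discounted payoff $h_S\ge0$ that is integrable and $\mathcal F_S$-measurable. We put $h_S=0$ for $S\notin\mathcal T$.

**Option Price.** A strategy inspects signals one at a time, bases each decision on the signals already seen, and stops at a random date $\tau\in\mathcal T$. The price is $V=\sup_\tau\mathrm E[h_\tau]$. Backward induction gives $V=V_\emptyset$, where $V_N=h_N$ and

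$$V_S=\max\Big(h_S,\ \max_{i\notin S}\mathrm E_S[V_{S+i}]\Big).\tag{2}$$

## 3. Theory

The analysis has three steps.

*Step 1.* Identify the best martingale bound with the cost of a static hedge.

*Step 2.* Construct hedges of cost $V$ for certain subfamilies of dates, and cover the schedule with such subfamilies.

*Step 3.* Construct payoffs for which no static hedge is cheap.

### 3.1. The Dual Problem

A *supermartingale* is a family $(\pi_S)_{S\subseteq N}$ of integrable, $\mathcal F_S$-measurable variables with $\mathrm E_S[\pi_{S+i}]\le\pi_S$ for all $S$ and $i$. It is a *martingale* if equality always holds, that is, if $\pi_S=\mathrm E_S[\pi_N]$. The dual function of Haugh and Kogan is

$$F(\pi)=\pi_\emptyset+\mathrm E\Big[\max_{S\in\mathcal T}(h_S-\pi_S)\Big].$$

Let $W$ be its infimum over martingales. A *static hedge* is an integrable $\xi$ with $\mathrm E_S[\xi]\ge h_S$ for all $S\in\mathcal T$, and its cost is $\mathrm E[\xi]$. A *fair penalty* is an integrable family $(z_S)_{S\in\mathcal T}$, not necessarily adapted, with $\mathrm E[z_\tau]=0$ for every strategy.

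**Theorem 1 (Duality Relations).** *The following hold for any joint law of the signals.*

(i) *The minimum of $F$ over supermartingales is $V$.*

(ii) *$W$ is the infimum of the costs of static hedges. It is also the infimum of $\mathrm E[\max_{S\in\mathcal T}(h_S-z_S)]$ over fair penalties.*

*Proof.* Part (i) is the argument of Haugh and Kogan. Along any strategy $\pi$ is an ordinary supermartingale, so $\mathrm E[h_\tau]\le\pi_\emptyset+\mathrm E[h_\tau-\pi_\tau]\le F(\pi)$. The supermartingale (2) dominates $h$, so it attains $V$.

For (ii), a static hedge $\xi$ gives a martingale $\mathrm E_S[\xi]$ with dual value at most $\mathrm E[\xi]$. A martingale $\pi$ gives the fair penalty $\pi_S-\pi_\emptyset$, with the same bound. Finally, let $z$ be a fair penalty, and take $S\in\mathcal T$ and $A\in\mathcal F_S$. One strategy inspects $S$, stops on $A$, and otherwise continues to $N$. Comparing it with $\tau\equiv N$ shows that $\mathrm E_S[z_S]=\mathrm E_S[z_N]$. Hence

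$$\xi=z_N+\max_{S\in\mathcal T}(h_S-z_S)$$

is a static hedge. Since $\mathrm E[z_N]=0$, its cost is the bound given by $z$. □

The multiplicative dual of Jamshidian (2007) cannot improve on $W$ either. For a positive martingale $\pi$, its integrand $\pi_N\max_S(h_S/\pi_S)$ is a static hedge whenever it is integrable.

On $\mathcal G_{d,T}$ it suffices to work with processes indexed by the grid. A supermartingale $\pi_{\mathbf t}$ on the grid extends to all sets as $\mathrm E_S[\pi_{\bar S}]$, where $\bar S$ is the least date containing $S$. Apply this to the value process of a holder who must inspect each clock in order. Theorem 1(i) then shows that this restriction does not change the price.

Our object of study is

$$\Gamma(\mathcal T)=\sup\frac WV,$$

where the supremum is over all independent signals and all nonnegative payoffs with $V>0$. The zero martingale gives $W\le\sum_S\mathrm E[h_S]\le|\mathcal T|V$, so $1\le\Gamma(\mathcal T)\le|\mathcal T|$.

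### 3.2. The Upper Bound on the Gap

A *cycle* in a family of sets consists of distinct signals $i_1,\dots,i_\ell$, with $\ell\ge3$, and members $S_1,\dots,S_\ell$ such that

$$S_j\cap\{i_1,\dots,i_\ell\}=\{i_j,i_{j+1}\},\qquad i_{\ell+1}=i_1.$$

A family without cycles is *acyclic*. Such families are also called totally balanced. Adding $\emptyset$ or $N$ to a family creates no cycle.

**Proposition 1 (Dominating Martingale).** *Let the signals be independent, and let $\mathcal B$ be an acyclic family containing $N$. For every supermartingale $\pi$ there is an integrable $\xi$ with $\mathrm E[\xi]=\pi_\emptyset$ and $\mathrm E_S[\xi]\ge\pi_S$ for all $S\in\mathcal B$.*

*Proof.* See Appendix A.1. □

**Lemma 1.** *Let $\mathcal B_j$ be finitely many acyclic families with weights $\lambda_j\ge0$. Suppose that $\sum_{j:S\in\mathcal B_j}\lambda_j\ge1$ for every $S\in\mathcal T$. Then $\Gamma(\mathcal T)\le\sum_j\lambda_j$.*

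*Proof.* Apply Proposition 1 to $\mathcal B_j\cup\{N\}$ and the value process (2). This gives $\xi_j\ge V_N\ge0$ with mean $V$ and $\mathrm E_S[\xi_j]\ge h_S$ on $\mathcal B_j$. Then $\sum_j\lambda_j\xi_j$ is a static hedge. □

We will use two kinds of acyclic families.

*Intervals.* The intervals of a linear ordering of $N$ form an acyclic family. In a cycle, consider the leftmost signal and its two neighbors in the cycle. The member joining it to the farther neighbor would also contain the nearer one, which is impossible.

*Planes.* A family in which two clocks vary and all other signals are fixed is acyclic. A signal of a cycle cannot belong to all members or to none. Moreover, of any two signals of a cycle, each lies in a member that omits the other. They therefore belong to different clocks, so a cycle needs three varying clocks.

### 3.3. The Lower Bound on the Gap

**Lemma 2.** *Let $A_S\in\mathcal F_S$, $S\in\mathcal T$, be events of which at most $r$ occur at any outcome. For any joint law of the signals,*

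$$W\ge\frac1r\sum_{S\in\mathcal T}\mathrm E[h_S1_{A_S}].$$

*Proof.* A static hedge satisfies $\xi\ge h_N\ge0$. Therefore $r\mathrm E[\xi]\ge\sum_S\mathrm E[\xi1_{A_S}]\ge\sum_S\mathrm E[h_S1_{A_S}]$. □

We now look for winning events that the holder cannot anticipate and of which only a few can occur together. Divided differences provide them.

**Proposition 2 (Expensive Payoffs).** *Let $I\subseteq N$ and $1\le k\le|I|$. Suppose that $m$ distinct $k$-element sets occur among the intersections $S\cap I$, $S\in\mathcal T$. Then there are independent finite-valued signals and payoffs in $\{0,1\}$ with*

$$\frac WV\ge\frac m{|I|-k+1}.$$

*Proof.* Let $\mathcal A$ be the family of these $m$ sets, and put $r=|I|-k+1$. We may assume $m>r$. Choose a prime $q>\max\big(n,\binom m{r+1}\big)$. Let the signals in $I$ be uniform on the field $\mathbb F_q$, and let the others be constant. For $A\in\mathcal A$, define

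$$\ell_A(y)=\sum_{i\in A}y_i\prod_{j\in A-i}(i-j)^{-1}.$$

This is the coefficient of degree $k-1$ in the Lagrange polynomial that interpolates $y$ on $A$. Every $\ell_A$ therefore vanishes on the vectors $(f(i))_{i\in I}$ with $\deg f\le k-2$, which form a space of dimension $k-1$. It follows that the vector $(\ell_A(y))_{A\in\mathcal A}$ takes at most $q^r$ values.

Draw constants $b_A$ independently and uniformly from $\mathbb F_q$. Any given $r+1$ of the equations $\ell_A(y)=b_A$ have a common solution with probability at most $q^r/q^{r+1}$. By the choice of $q$ and a union bound, we can fix the constants so that no $y$ satisfies more than $r$ equations.

Let $g_A$ be the indicator of $\{\ell_A(Y)=b_A\}$. For each $A$, assign the payoff $g_A$ to one date $S\in\mathcal T$ with $S\cap I=A$. All other payoffs are zero. Lemma 2 gives $W\ge m/(rq)$.

Every coefficient of $\ell_A$ is nonzero, so $\mathrm E_{A-i}[g_A]=1/q$ for all $i\in A$. Consequently

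$$\pi_S=\begin{cases}1/q,&|S\cap I|<k,\\ g_{S\cap I},&S\cap I\in\mathcal A,\\ 0,&\text{otherwise}\end{cases}$$

is a supermartingale that dominates $h$. Thus $0<V\le1/q$. □

A cycle of length $\ell$ gives $\Gamma\ge\ell/(\ell-1)$, so acyclicity cannot be dropped from Proposition 1.

### 3.4. Worst-Case Performance

When the right to exercise depends only on the number of inspections, the two bounds coincide.

**Theorem 2 (Free Inspection).** *Let $K\subseteq\{0,\dots,n\}$ contain $n$, and let $\mathcal T$ consist of all sets whose size lies in $K$. For independent signals and nonnegative payoffs,*

$$\Gamma(\mathcal T)=\max_{k\in K}\frac1{n-k+1}\binom nk.$$

*In particular, if exercise is always allowed, then*

$$\Gamma(\mathcal T)=\frac1{n+1}\binom{n+1}{\lfloor(n+1)/2\rfloor}.\tag{3}$$

*The supremum is attained with finite-valued signals and payoffs in $\{0,1\}$.*

*Proof.* Call the maximum $\gamma$. The term $k=n$ equals one, so $\gamma\ge1$ and the maximum is attained at some $k\ge1$. Proposition 2 with $I=N$ gives a model with $W/V\ge\gamma$.

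Conversely, for each ordering of $N$, give weight $\gamma/n!$ to its family of intervals, including $\emptyset$. A set of size $k\ge1$ is an interval in a fraction $(n-k+1)/\binom nk$ of the orderings. Lemma 1 therefore gives $\Gamma\le\gamma$. Equation (3) follows from $\binom nk/(n-k+1)=\binom{n+1}k/(n+1)$. □

For $n=1,\dots,6$, the ratio (3) equals $1,\ 1,\ 3/2,\ 2,\ 10/3,\ 5$. It grows like $2^nn^{-3/2}$, whereas the zero martingale already guarantees $2^n$.

**Theorem 3 (Several Clocks).** *For independent signals and nonnegative payoffs, there is an absolute constant $C$ such that, for all $d\ge2$ and $T\ge1$,*

$$\frac38\,\frac{(T+1)^{d-2}}{d^{3/2}}\le\Gamma(\mathcal G_{d,T})\le C\,\frac{(T+1)^{d-2}}{d^{3/2}}.$$

*Moreover, $\Gamma(\mathcal G_{2,T})=1$ and $T/2+1\le\Gamma(\mathcal G_{3,T})\le T+1$.*

*Proof.* See Appendix A.2. □

Martingales thus remove the value of foresight on two clocks. Once two long clocks are present, they give almost no worst-case protection on anything else.

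**Corollary 1.** *Let $\mathcal T$ be any schedule on $n$ signals. Add two clocks of length $T$, and let $\mathcal T^+$ consist of all unions of a date of $\mathcal T$ with a date of $\mathcal G_{2,T}$. Then*

$$\Big(1-\frac n{T+1}\Big)|\mathcal T|\le\Gamma(\mathcal T^+)\le|\mathcal T|.$$

*Proof.* The schedule is a union of $|\mathcal T|$ planes, which gives the upper bound. Each plane has at least $T+1-n$ dates that omit exactly $T$ of the $n+2T$ signals. Apply Proposition 2 to these dates. □

### 3.5. Dependent Signals

The *width* of $\mathcal T$ is the largest number of its dates none of which contains another.

**Theorem 4 (Dependence).** *Let the payoffs be nonnegative.*

(i) *If the joint law of the signals has the same null sets as some product law, then $W\le\Gamma(\mathcal T)V$.*

(ii) *Over all joint laws, the maximum of $W/V$ is the width of $\mathcal T$.*

*Proof.* See Appendix A.3. □

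Part (i) covers Gaussian signals with any nonsingular covariance matrix. By part (ii), degenerate dependence can produce a ratio of $T+1$ with only two clocks.

## 4. Implementation

We now construct upper bounds on $\mathcal G_{d,T}$ from a bounded adapted approximation $\widetilde V_{\mathbf t}$ to the value process. Both bounds are valid for every such approximation. We call the approximation *$\eta$-accurate* if $|\widetilde V_{\mathbf t}-V_{\mathbf t}|\le\eta$ almost surely at every date.

### 4.1. Any Number of Clocks

Let $e_i$ denote the $i$th unit vector. Put $D_{\mathbf 0}=0$ and

$$D_{\mathbf t}=\max_{i:\,t_i>0}\Big\{D_{\mathbf t-e_i}+\big(\mathrm E_{\mathbf t-e_i}[\widetilde V_{\mathbf t}]-\widetilde V_{\mathbf t-e_i}\big)^+\Big\},\qquad\pi=\widetilde V-D.$$

In each direction, the increment of $D$ is at least the expected increment of $\widetilde V$. Hence $\pi$ is a supermartingale. For an $\eta$-accurate approximation every positive part is at most $2\eta$, so $D\le2dT\eta$ and

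$$V\le F(\pi)\le V+(2dT+2)\eta.$$

For $d=1$ this is construction (5, 6) of Haugh and Kogan, the one they set aside in favor of its martingale part.

### 4.2. Two Clocks

With two independent clocks there is also a forward recursion for a martingale. Fix $\eta>0$, and put $\pi_{s,t}=\widetilde V_{s,t}-3\eta(s+t)$. On each axis, let $M$ be the usual martingale part of $\pi$, started at $\pi_{0,0}$. In the interior, write $\pi^+=\pi_{s+1,t+1}$ and set

$$a=M_{s+1,t}-\mathrm E_{s+1,t}[\pi^+],\quad b=M_{s,t+1}-\mathrm E_{s,t+1}[\pi^+],\quad c=M_{s,t}-\mathrm E_{s,t}[\pi^+],$$

$$M_{s+1,t+1}=\pi^++a+b-c+\frac{(a-c)(b-c)}{\max(c,\eta)}.\tag{4}$$

By induction and (1), $\mathrm E_{s+1,t}[b]=\mathrm E_{s,t+1}[a]=c$. Taking conditional expectations in (4) shows that $M$ is a martingale.

If the approximation is $\eta$-accurate, every expected increment of $\pi$ is at most $-\eta$. Induction then gives $M\ge\pi$, because $a,b,c\ge\eta$ and (4) reduces to $\pi^++ab/c$. Therefore

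$$V\le F(M)\le V+(6T+2)\eta.$$

By Theorem 3, no martingale construction for three clocks can have an error guarantee that tends to zero with $\eta$.

## 5. Examples

### 5.1. Call on the Range of Three Assets

Three independent assets start at 100. Each may be advanced once, and then moves to 90 or 110 with equal probability. The payoff is

$$h_{\mathbf t}=\beta^{|\mathbf t|}\Big(\max_iX^i_{t_i}-\min_iX^i_{t_i}-10\Big)^+,\qquad0<\beta<1.$$

It is positive only after two assets have moved in opposite directions. The holder advances two assets, and advances the third if the first two agree. Thus $V=5\beta^2+2.5\beta^3$.

The three events "asset $i$ rises and asset $i+1$ falls," with indices modulo 3, are disjoint. Lemma 2 gives $W\ge7.5\beta^2$, and the zero martingale attains this value. So no martingale improves on unpenalized perfect foresight. The ratio $W/V=3/(2+\beta)$ approaches the worst case of Theorem 2 as $\beta\to0$.

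### 5.2. Digital Option on Three Assets

The extremal options of §3 have small prices and small bounds. The gap can also fill almost the whole range of the payoff.

**Theorem 5 (An Uninformative Bound).** *Let the signals of $\mathcal G_{3,T}$ be the unit-time increments of three independent standard Brownian motions $B^1,B^2,B^3$. There is an absolute constant $C$ with the following property. For $0<\varepsilon\le1/2$ and $T\ge C\varepsilon^{-3}\log(1/\varepsilon)$, some payoff $h(\mathbf t,B^1_{t_1},B^2_{t_2},B^3_{t_3})\in\{0,1\}$ satisfies*

$$V\le\varepsilon\qquad\text{and}\qquad W\ge1-\varepsilon.$$

*Proof.* See Appendix A.4. □

## 6. Conclusions

The supermartingales in the dual of Haugh and Kogan are redundant for one clock and for two independent clocks. From three clocks on they cannot be replaced by martingales, or by any fair penalty that ignores the route. For independent signals and nonnegative payoffs, we have found the cost of that replacement exactly under free inspection, and up to absolute constants for any number of clocks of equal length. These are worst-case results, and we have not tested the constructions of §4 numerically. The exact value of $\Gamma(\mathcal G_{3,T})$ for general $T$ remains open.

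## Appendix A. Proofs

### A.1. Proof of Proposition 1

We use the following result of Brouwer and Kolen (1980); see also Anstee and Farber (1984). *For every acyclic family of subsets of a nonempty finite set, there is an element $x$ such that the members containing $x$ are totally ordered by inclusion.*

We argue by induction on $n$, the case $n=0$ being trivial. Choose such an $x$, and write $S'=S-x$. The family $\{S':S\in\mathcal B\}$ is acyclic and contains $N'$. By induction there is an $\mathcal F_{N'}$-measurable $\xi'$ with mean $\pi_\emptyset$ and $\mathrm E_{S'}[\xi']\ge\pi_{S'}$ for all $S\in\mathcal B$.

Let $S_1\subset\dots\subset S_k=N$ be the members containing $x$. We construct integrable $\mathcal F_{S_j}$-measurable variables $\xi_j$ such that

$$\xi_j\ge\pi_{S_j},\qquad\mathrm E_{S_j'}[\xi_j]=\mathrm E_{S_j'}[\xi'],\qquad\mathrm E_{S_{j-1}}[\xi_j]=\xi_{j-1}\ \ (j\ge2).\tag{A1}$$

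Put $b_j=\mathrm E_{S_j'}[\xi'-\pi_{S_j}]$. This is nonnegative because $\mathrm E_{S_j'}[\xi']\ge\pi_{S_j'}\ge\mathrm E_{S_j'}[\pi_{S_j}]$. Start with $\xi_1=\pi_{S_1}+b_1$. For $j\ge2$, put

$$a_j=\xi_{j-1}-\mathrm E_{S_{j-1}}[\pi_{S_j}]\ge0,\qquad c_j=\mathrm E_{S_{j-1}'}[\xi'-\pi_{S_j}].$$

Both $a_j$ and $b_j$ have conditional mean $c_j$ given $\mathcal F_{S_{j-1}'}$, so both vanish almost surely where $c_j=0$. Since $S_{j-1}\cap S_j'=S_{j-1}'$, identity (1) gives

$$\mathrm E_{S_j'}[a_j]=\mathrm E_{S_{j-1}}[b_j]=c_j.$$

Define $\xi_j=\pi_{S_j}+a_jb_j/c_j$, with $0/0=0$. The last term is nonnegative. It has conditional mean $a_j$ given $\mathcal F_{S_{j-1}}$, and conditional mean $b_j$ given $\mathcal F_{S_j'}$. This proves integrability and (A1).

Take $\xi=\xi_k$. Then $\mathrm E_{S_j}[\xi]=\xi_j\ge\pi_{S_j}$. Also $\mathrm E_{N'}[\xi]=\xi'$, which gives the required mean and the inequality for members that omit $x$. □

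### A.2. Proof of Theorem 3

*Lower bounds.* For a uniformly random date, $|\mathbf t|$ has variance $\sigma^2\le d(T+1)^2/12$. By Chebyshev's inequality, at least three quarters of the dates have $|\mathbf t|$ within $2\sigma$ of its mean. This range contains at most $4\sigma+1\le2\sqrt d\,(T+1)$ integers. The most frequent value $k$ of $|\mathbf t|$, which is positive, is therefore shared by at least $\frac38(T+1)^{d-1}d^{-1/2}$ dates. Proposition 2 gives the general lower bound, since $n-k+1\le dT$.

For $d=3$, take $k=2T$ instead. There are $(T+1)(T+2)/2$ such dates, and $n-k+1=T+1$.

*Upper bounds in the simple cases.* Fixing $t_3,\dots,t_d$ partitions the grid into planes, so $\Gamma\le(T+1)^{d-2}$. This settles the claims for $d=2,3$, and the general bound for $d<18$. The case $T=1$ follows from (3) and the standard estimate

$$\binom mk\le\frac{2^m}{\sqrt{m+1}}.\tag{A2}$$

Assume from now on that $T\ge2$ and $d\ge18$.

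*A random acyclic family.* For each clock $l$, independently choose a uniformly random pair of levels $a_l<b_l$ in $\{0,\dots,T\}$. Independently, order the clocks uniformly at random. Let $\mathcal B$ consist of the dates for which there are distinct clocks $i,j$ such that:

- $a_i\le t_i\le b_i$ and $a_j\le t_j\le b_j$;
- $t_l=b_l$ for every clock $l$ strictly between $i$ and $j$ in the ordering;
- $t_l=a_l$ for every remaining clock.

Suppose that $\mathcal B$ has a cycle. As in §3.2, its signals belong to distinct clocks, and each has the form $(l,s)$ with $a_l<s\le b_l$. A member that contains such signals from two clocks contains all such signals from the clocks between them. The argument given for intervals now yields a contradiction, so $\mathcal B$ is acyclic.

*The probability of covering a date.* Call a level $t$ *central* if $T/4\le t\le3T/4$. Every level satisfies $\Pr(t\in\{a_l,b_l\})=2/(T+1)$. A central level also satisfies

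$$\Pr(a_l<t<b_l)=\frac{2t(T-t)}{T(T+1)}\ge\frac14.$$

Fix a date $\mathbf t$ and two clocks $i,j$ at central levels. Let $G_{ij}$ be the event that:

- $a_i<t_i<b_i$ and $a_j<t_j<b_j$;
- $t_l\in\{a_l,b_l\}$ for every other clock;
- the clocks strictly between $i$ and $j$ are exactly those with $t_l=b_l$.

These events are disjoint for distinct pairs $\{i,j\}$, and each implies $\mathbf t\in\mathcal B$. A prescribed set of $k$ clocks is the set between $i$ and $j$ with probability

$$\frac{2\,k!\,(d-k-1)!}{d!}=\frac2{d\binom{d-1}k}\ge\frac{2^{2-d}}{\sqrt d},$$

by (A2). Hence $\Pr(G_{ij})\ge\frac1{16}(T+1)^{2-d}d^{-1/2}$.

*The cover.* Call a date *typical* if at least $(d-2)/8$ of $t_3,\dots,t_d$ are central. Because $(d-2)/8\ge\max(2,d/9)$, a typical date has at least $d^2/324$ pairs of central clocks. It therefore lies in $\mathcal B$ with probability at least $d^{3/2}(T+1)^{2-d}/5184$. Weight each realization of $\mathcal B$ by its probability divided by this number. Every typical date is then covered.

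The number of central levels is $T+1-2\lceil T/4\rceil$, which is at least $(T+1)/4$ for $T\ge2$. By Hoeffding's inequality, the remaining dates fill at most $e^{-(d-2)/32}(T+1)^{d-2}$ planes. Give each of these planes weight one. Lemma 1 yields

$$\Gamma(\mathcal G_{d,T})\le\big(5184\,d^{-3/2}+e^{-(d-2)/32}\big)(T+1)^{d-2},$$

which has the required order. □

### A.3. Proof of Theorem 4

(i) Let $L>0$ be the density of the joint law with respect to the product law. Write $\mathrm E^0$ for expectation under the product law, and put $L_S=\mathrm E^0_S[L]$. Since $\{\tau=S\}\in\mathcal F_S$, every strategy has $\mathrm E[h_\tau]=\mathrm E^0[L_\tau h_\tau]$. Also $\mathrm E_S[\xi]=\mathrm E^0_S[L\xi]/L_S$. Thus $\xi$ is a static hedge for $h$ exactly when $L\xi$ is one for $(L_Sh_S)$ under the product law, and the costs agree. The two problems have the same $V$ and the same $W$.

(ii) Let $w$ be the width. By Dilworth's theorem, $\mathcal T$ is a union of $w$ chains. Add $\emptyset$ and $N$ to each chain, and take the ordinary martingale part of (2) along it, started at $V$. Its terminal value is nonnegative, has mean $V$, and hedges every date of the chain. Summing these claims gives $W\le wV$.

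For the converse, assume $w\ge2$ and choose mutually incomparable dates $S_j$, $j\in\mathbb Z_w$. We use the secret-sharing scheme of Ito et al. (1987). Let $J$ be uniform on $\mathbb Z_w$. Given $J$, and independently for each $j$, draw shares $(Y_{i,j})_{i\in S_j}$ uniformly subject to $\sum_iY_{i,j}=J$ modulo $w$. Signal $i$ consists of its shares.

Put $h_{S_j}=1\{J=j\}$, which is $\mathcal F_{S_j}$-measurable, and let all other payoffs be zero. Lemma 2 gives $W\ge1$. If $S$ contains no $S_j$, it misses a share from every group, so $\mathcal F_S$ is independent of $J$. Let $\pi_S=1/w$ on such sets, $\pi_{S_j}=h_{S_j}$, and $\pi_S=0$ elsewhere. This is a supermartingale dominating $h$, so $0<V\le1/w$. □

### A.4. Proof of Theorem 5

Put $\eta=\varepsilon/2$ and $q=\lceil2/\varepsilon\rceil$. For a suitable $C$, the hypothesis implies $T\ge18q\log q/\eta^2$.

Let $G$ be standard normal. Choose $\kappa$ so large that, for every real $x$, the variable $\lfloor\kappa(x+G)\rfloor$ takes each residue modulo $q$ with probability in $[(1-\eta)/q,(1+\eta)/q]$. This is possible because the probabilities of two residues differ by at most the total variation distance between $G$ and $G+q/\kappa$.

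Let $U^i_s=\lfloor\kappa B^i_s\rfloor$ modulo $q$. At the $m=(T+1)(T+2)/2$ dates with $|\mathbf t|=T$, set

$$h_{\mathbf t}=1\{U^1_{t_1}+U^2_{t_2}+U^3_{t_3}\equiv b_{\mathbf t}\pmod q\},$$

and set all other payoffs to zero.

Draw the constants $b_{\mathbf t}$ independently and uniformly. For each of the $q^{3T}$ possible arrays $(U^i_s)$, the number of paying dates is binomial with parameters $m$ and $1/q$. By Chernoff's bound, it exceeds $(1+\eta)m/q$ with probability at most

$$\exp\big(-\eta^2m/(3q)\big)<q^{-3T}.$$

We can therefore fix the constants so that at most $(1+\eta)m/q$ dates pay at any outcome.

Whenever $|\mathbf t|=T$ and $t_i>0$, the choice of $\kappa$ gives

$$\frac{1-\eta}q\le\mathrm E_{\mathbf t-e_i}[h_{\mathbf t}]\le\frac{1+\eta}q.$$

The first inequality and Lemma 2 give $W\ge(1-\eta)/(1+\eta)\ge1-\varepsilon$. By the second, the process equal to $(1+\eta)/q$ for $|\mathbf t|<T$ and to $h_{\mathbf t}$ otherwise is a supermartingale dominating $h$. Hence $V\le(1+\eta)/q\le\varepsilon$. □
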